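\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}
\title[Multi-server Erlang queue with multiple arrivals]{On the Multi-server Erlang Queue with Multiple Arrivals and its Time-changed Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the transient problem for a queue with $c$ servers in which customers arrive in groups of size at most $l$ and each service consists of $k$ exponential phases. The servers may have different speeds, and the initial state is arbitrary. The Laplace transform of every {\it state-phase} probability is written as a ratio of two finite determinants in $r$ explicit Lagrange series, and it is inverted. This gives a Mittag-Leffler series for the same queue time-changed by an independent inverse stable subordinator. We prove that the transforms generate the same field as these $r$ series. Its degree is exactly $(kl+1)^{r}$ if $l=1$, and also for general $l$ if the total arrival rate avoids a finite set. For equal speeds and fixed $k\geq2$, the number $r$ has order $c^{\varphi(k)}$, where $\varphi$ is Euler's function.
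\end{abstract}
\maketitle

\section{Introduction}
In an Erlang queue, each service is a succession of $k$ exponential phases with a common rate. Its transient behaviour is well understood when there is one server. Luchak (1956), (1958) solved the equations for the number of phases in the system, and Griffiths {\it et al.} (2006) wrote the solution in terms of generalized Bessel functions. Pote and Kataria (2025a) replaced the Poisson input by the generalized counting process (GCP) of Di Crescenzo {\it et al.} (2016), in which groups of sizes $1,2,\dots,l$ arrive at positive rates $\lambda_1,\lambda_2,\dots,\lambda_l$.

Running a queue on an independent random clock leads to models with memory. Cahoy {\it et al.} (2015) did this for the $M/M/1$ queue, and Ascione {\it et al.} (2020) for the $M/E_k/1$ queue, with an inverse stable subordinator as the clock. The main results of Pote and Kataria (2025a), their Theorems 2.2 and 3.3, give series for the state probabilities of an initially empty Erlang queue with GCP input, before and after this time change. Other clocks were later treated by Pote and Kataria (2025b) and by Dhillon and Kataria (2025). All these works concern a single server.

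For Erlang queues with several servers, the steady state has been studied by Shapiro (1966), Mayhugh and McCormick (1968), Yu (1977), Bertsimas (1990) and Adan {\it et al.} (1996), among others. The transient regime has been approached numerically (see Murray and Kelton (1988)) and by approximation (see Escobar {\it et al.} (2002)). The general theory of Neuts (1989) also applies, and it describes the transforms through the solution of a nonlinear matrix equation. We are not aware of a multi-server counterpart of the single-server series.

In this paper, we extend the two theorems of Pote and Kataria (2025a) to any number $c$ of servers, with arbitrary speeds and any initial state. No stability condition is needed. The single-server solution rests on one root of a polynomial of degree $kl+1$. We determine exactly which roots take its place. The price of the extension is a determinant, whose order depends only on $k$ and $c$.

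Several of the tools are classical. Product forms indexed by roots of unity appear in the steady-state analysis of Adan {\it et al.} (1996). The reduction to finitely many states by first passage is standard in the theory of Neuts (1989). The use of Lagrange's expansion follows Luchak (1958), and uniformization is due to Jensen (1953). A question about algebraic degrees similar to ours was studied for lattice excursions by Bousquet-M\'elou (2008).

In Section \ref{sec2}, we obtain the {\it state-phase} probabilities in terms of $r$ Lagrange series (Theorem \ref{main}). We then show that each of these series can be recovered rationally from the transforms, and we study the degree of the field that they generate (Theorem \ref{degree}). For equal speeds and fixed $k\geq2$, we find that $r$ has order $c^{\varphi(k)}$. The mean queue length and the distribution of the busy period are also derived.

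In Section \ref{sec3}, we obtain the state probabilities of the time-changed queue (Theorem \ref{tcmain}), together with its mean queue length and busy period.

\section{Multi-server Erlang queue with multiple arrivals}\label{sec2}
The following assumptions hold throughout. Let $c$, $k$ and $l$ be positive integers. Groups of $j$ customers arrive at rate $\lambda_j>0$, $1\leq j\leq l$. There are $c$ servers and one waiting line of unlimited capacity. A service at server $i$ consists of $k$ independent exponential phases of rate $\nu_i=k\mu_i>0$. No server is idle while a customer waits. If a group finds more idle servers than it needs, they are chosen by a fixed rule, possibly random, that depends only on the current state and the size of the group. We put
\[
\lambda=\sum_{j=1}^{l}\lambda_j,\qquad \nu=\sum_{i=1}^{c}\nu_i,\qquad \Lambda=\lambda+\nu,
\]
and we use the convention $0^0=1$.

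A state is a pair $a=(n,\bs)$. Here $n$ is the number of customers in the system, and $\bs=\bs(a)\in\{0,1,\dots,k\}^c$ lists the phases left at each server. Exactly $\min\{n,c\}$ entries of $\bs$ are non-zero. The empty state is denoted by $0$, and
\[
|a|=k\max\{n-c,0\}+s_1+\dots+s_c
\]
is the total number of phases in the system. Let $\{\mathcal{Q}(t)\}_{t\geq0}$ be the resulting {\it state-phase} process, and let
\[
p_{a,b}(t)=\mathrm{Pr}(\mathcal{Q}(t)=b\,|\,\mathcal{Q}(0)=a).
\]

We let an idle server $i$ have dummy events at rate $\nu_i$, which leave the state unchanged. Let $R(a,b)$ be the total rate of the events that lead from $a$ to $b$. Each row of $R$ has finitely many non-zero entries and has sum $\Lambda$, and the generator is $R-\Lambda I$. So the probabilities and their Laplace transforms satisfy
\begin{equation}\label{unif}
p_{a,b}(t)=e^{-\Lambda t}\sum_{n=0}^{\infty}R^n(a,b)\frac{t^n}{n!},\qquad
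\tilde p_{a,b}(z)=\sum_{n=0}^{\infty}R^n(a,b)\delta^{n+1},
\end{equation}
where $z>0$ and $\delta=1/(z+\Lambda)$. As in the single-server case, the problem is to evaluate the coefficients in these series.

Let $M=(c-1)k+1$, and define the finite sets
\[
\mathcal{I}=\{a:s_i(a)=0\text{ for some }i\},\qquad \mathcal{F}=\{a:|a|\leq M\}.
\]
Every $a\in\mathcal{I}$ has $|a|<M$. Let $\Omega=\{\omega\in\mathbb{C}^c:\omega_1^k=\dots=\omega_c^k=1\}$. For $\omega\in\Omega$, put
\[
\omega^a=\prod_{i=1}^{c}\omega_i^{s_i(a)},\qquad
\sigma_\omega=\sum_{i=1}^{c}\frac{\nu_i}{\omega_i},\qquad
H_\omega(x)=\sum_{j=1}^{l}\lambda_jx^{jk}+\frac{\sigma_\omega}{x}-\Lambda.
\]
If $|b|\geq M$, then each $s_i(b)$ lies in $\{1,\dots,k\}$. So $b$ is determined by $|b|$ and the residues of the $s_i(b)$ modulo $k$. Hence,
\begin{equation}\label{orth}
\frac{1}{k^c}\sum_{\omega\in\Omega}\omega^u\,\bar\omega^b=\mathbf{1}_{\{u=b\}},\qquad |u|=|b|\geq M.
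\end{equation}

For a fixed initial state $a$, consider the generating functions
\[
G_\omega(x,t)=\sum_{b}p_{a,b}(t)\,\omega^bx^{|b|},\qquad |x|\leq1,\ \omega\in\Omega.
\]

\begin{proposition}\label{gf}
For $0<|x|\leq1$, we have $G_\omega(x,0)=\omega^ax^{|a|}$ and
\begin{equation}\label{gfeq}
\frac{\partial}{\partial t}G_\omega(x,t)=H_\omega(x)G_\omega(x,t)+\sum_{u\in\mathcal{I}}p_{a,u}(t)\,\omega^ux^{|u|}\sum_{i:\,s_i(u)=0}\nu_i\Big(1-\frac{1}{\omega_ix}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Let $f(u)=\omega^ux^{|u|}$. The arrival of $j$ customers raises $|u|$ by $jk$, and it can change an entry of $\bs$ only from $0$ to $k$. So it multiplies $f$ by $x^{jk}$. The end of a phase at a busy server $i$ lowers $|u|$ by one. It also lowers $s_i$ by one modulo $k$, whether or not a new service begins. So it multiplies $f$ by $1/(\omega_ix)$. Thus,
\[
(R-\Lambda I)f(u)=f(u)\Big(H_\omega(x)+\sum_{i:\,s_i(u)=0}\nu_i\Big(1-\frac{1}{\omega_ix}\Big)\Big).
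\]
As $f$ and the rates are bounded, the forward equation gives \eqref{gfeq}.
\end{proof}

For $n\in\mathbb{Z}$ and $\bs\in\mathbb{Z}^c$, let
\begin{equation}\label{q}
q_t(n,\bs)=e^{-\Lambda t}\sum\ \prod_{j=1}^{l}\frac{(\lambda_jt)^{m_j}}{m_j!}\prod_{i=1}^{c}\frac{(\nu_it)^{d_i}}{d_i!},
\end{equation}
where the sum is over all integers $m_j,d_i\geq0$ such that $k\sum_jjm_j-\sum_id_i=n$ and $d_i\equiv-s_i\pmod k$ for each $i$. Let $\mathbf{e}_i$ be the $i$th unit vector.

\begin{theorem}\label{conv}
For every state $a$, every state $b$ with $|b|\geq M$ and $t\geq0$, we have
\begin{align*}
p_{a,b}(t)&=q_t(|b|-|a|,\bs(b)-\bs(a))\\
&\quad+\sum_{u\in\mathcal{I}}\ \sum_{i:\,s_i(u)=0}\nu_i\int_0^tp_{a,u}(y)\Big(q_{t-y}(|b|-|u|,\bs(b)-\bs(u))\\
&\hspace{5cm}-q_{t-y}(|b|-|u|+1,\bs(b)-\bs(u)+\mathbf{e}_i)\Big)\dd y.
\end{align*}
\end{theorem}
\begin{proof}
The solution of \eqref{gfeq} is
\[
G_\omega(x,t)=\omega^ax^{|a|}e^{tH_\omega(x)}+\sum_{u\in\mathcal{I}}\ \sum_{i:\,s_i(u)=0}\nu_i\omega^ux^{|u|}\Big(1-\frac{1}{\omega_ix}\Big)\int_0^tp_{a,u}(y)e^{(t-y)H_\omega(x)}\dd y.
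\]
Let $[x^n]$ denote the Laurent coefficient on $|x|=1$. Expanding the exponential gives
\[
q_t(n,\bs)=\frac{1}{k^c}\sum_{\omega\in\Omega}\Big(\prod_{i=1}^{c}\omega_i^{-s_i}\Big)[x^n]e^{tH_\omega(x)}.
\]
By \eqref{orth}, $p_{a,b}(t)=k^{-c}\sum_\omega\bar\omega^b[x^{|b|}]G_\omega(x,t)$. The three identities together prove the theorem.
\end{proof}

\begin{remark}\label{corr}
For $c=1$, $a=0$ and $b=(n,s)$, this is Theorem 2.2 of Pote and Kataria (2025a) if $s<k$ or $l=1$. For $s=k$ and $l\geq2$, the subtracted term in the January 2025 version of that paper keeps only the summands of \eqref{q} with $m_1\geq1$. Those with $m_1=0$ are needed too. For instance, if $k=1$ and $l=2$, their omission raises the probability of the state $(1,1)$ by $\lambda_2\mu_1t^2/2+O(t^3)$. The same correction applies to Theorem 3.3 there.
\end{remark}

It remains to find the probabilities of the states with fewer than $M$ phases. For one server, there is just one such state. Our formula will cover all states at once. Let
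\[
\mathcal{T}=\{\sigma_\omega^k:\omega\in\Omega\}\setminus\{0\},\qquad r=|\mathcal{T}|,\qquad \mathcal{T}_0=\mathcal{T}\cup\{0\}.
\]
For $\tau\in\mathcal{T}_0$, let $\zeta_\tau$ be the unique power series in $\delta$ such that
\begin{equation}\label{zeta}
\zeta_\tau=\delta\Big(1+\sum_{j=1}^{l}\lambda_j\tau^j\zeta_\tau^{jk+1}\Big).
\end{equation}
In particular, $\zeta_0=\delta$. By Lagrange's expansion and the multinomial theorem, we have $\zeta_\tau^h=\sum_{n\geq h}Z_\tau(h,n)\delta^n$, where $Z_\tau(0,n)=\mathbf{1}_{\{n=0\}}$ and
\begin{equation}\label{Z}
Z_\tau(h,n)=\sum_{\substack{m_1,\dots,m_l\geq0\\ \sum_j(jk+1)m_j=n-h}}\frac{h\,(n-1)!}{(n-\sum_jm_j)!}\prod_{j=1}^{l}\frac{(\lambda_j\tau^j)^{m_j}}{m_j!},\qquad n\geq h\geq1.
\end{equation}
For $\omega\in\Omega$ and $1\leq m\leq kl$, put
\[
\eta_\omega=\zeta_{\sigma_\omega^k},\qquad \theta_\omega=\sigma_\omega\eta_\omega,\qquad
\beta_{\omega,m}=\eta_\omega\sum_{m/k\leq j\leq l}\lambda_j\theta_\omega^{jk-m}.
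\]

\begin{lemma}\label{roots}
For $z>0$, the series $\zeta_\tau$ converge absolutely and $|\theta_\omega|<1$. Also, the polynomial $D_\omega(x)=x(z-H_\omega(x))$ factors as
\begin{equation}\label{factor}
D_\omega(x)=\frac{x-\theta_\omega}{\eta_\omega}\Big(1-\sum_{m=1}^{kl}\beta_{\omega,m}x^m\Big).
\end{equation}
\end{lemma}
\begin{proof}
As $|\sigma_\omega|\leq\nu$, the coefficients of $\zeta_\tau$ are dominated in modulus by those of $\zeta_{\nu^k}$. Iterate the map $x\mapsto\delta(\nu+\sum_j\lambda_jx^{jk+1})$ from $x=0$. The iterates are polynomials in $\delta$ whose coefficients increase to those of $\nu\zeta_{\nu^k}$. The map sends $[0,1]$ into $[0,\delta\Lambda]$, so $\nu\zeta_{\nu^k}\leq\delta\Lambda<1$. This proves the first claim.

From \eqref{zeta}, we get $1/\eta_\omega=z+\Lambda-\sum_j\lambda_j\theta_\omega^{jk}$ and $D_\omega(\theta_\omega)=0$. Therefore,
\[
D_\omega(x)=D_\omega(x)-D_\omega(\theta_\omega)=(x-\theta_\omega)\Big(z+\Lambda-\sum_{j=1}^{l}\lambda_j\sum_{m=0}^{jk}x^m\theta_\omega^{jk-m}\Big).
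\]
Separating the terms with $m=0$ gives \eqref{factor}.
\end{proof}

The coefficient of $x^n$ in $(1-\sum_m\beta_{\omega,m}x^m)^{-1}$ is
\[
U_\omega(n)=\sum_{\substack{n_1,\dots,n_{kl}\geq0\\ \sum_mmn_m=n}}\Big(\sum_{m=1}^{kl}n_m\Big)!\prod_{m=1}^{kl}\frac{\beta_{\omega,m}^{n_m}}{n_m!}.
\]
Let $T=\inf\{t\geq0:\mathcal{Q}(t)\in\mathcal{F}\}$. With a subscript for the initial state, define
\[
\Phi(a,b)=\mathbb{E}_a\big(e^{-zT};\,T<\infty,\ \mathcal{Q}(T)=b\big),\qquad
W(a,b)=\int_0^\infty e^{-zt}\,\mathrm{Pr}_a(\mathcal{Q}(t)=b,\ T>t)\,\dd t.
\]
If $a\in\mathcal{F}$, then $\Phi(a,b)=\mathbf{1}_{\{a=b\}}$. If $a\notin\mathcal{F}$, then $\Phi(a,b)=0$ unless $|b|=M$, because phases end one at a time. Also, $W(a,b)=0$ if $a$ or $b$ lies in $\mathcal{F}$. The next lemma gives all the other values.

\begin{lemma}\label{passage}
Let $z>0$ and $|a|=M+h$ with $h\geq1$. If $|b|=M$, then
\begin{equation}\label{Phi}
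\Phi(a,b)=\frac{1}{k^c}\sum_{\omega\in\Omega}\omega^a\,\bar\omega^b\,\theta_\omega^h.
\end{equation}
If $|b|=M+h'$ with $h'\geq1$, then
\begin{equation}\label{W}
W(a,b)=\frac{1}{k^c}\sum_{\omega\in\Omega}\omega^a\,\bar\omega^b\,\eta_\omega\sum_{m=1}^{\min\{h,h'\}}\theta_\omega^{h-m}U_\omega(h'-m).
\end{equation}
\end{lemma}
\begin{proof}
Let $|x|\leq1$. Put $f(u)=\omega^ux^{|u|-M}$ for $|u|\geq M$, and $f(u)=0$ otherwise. When $|u|>M$, all servers are busy, and the computation in Proposition \ref{gf} gives
\[
(z+\Lambda)f(u)-Rf(u)=D_\omega(x)\,\omega^ux^{|u|-M-1}.
\]
We apply Dynkin's formula to $e^{-zt}f(\mathcal{Q}(t))$ at time $\min\{t,T\}$, and let $t\to\infty$. Since $f$ and the rates are bounded, we obtain
\begin{equation}\label{dynkin}
\omega^ax^h-\sum_{|u|=M}\Phi(a,u)\omega^u=D_\omega(x)\sum_{|u|>M}W(a,u)\,\omega^ux^{|u|-M-1}.
\end{equation}
The choice $x=\theta_\omega$ gives $\sum_{|u|=M}\Phi(a,u)\omega^u=\omega^a\theta_\omega^h$, and \eqref{Phi} follows from \eqref{orth}.

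The left side of \eqref{dynkin} is therefore $\omega^a(x^h-\theta_\omega^h)$. By \eqref{factor}, for small $|x|$,
\[
\sum_{|u|>M}W(a,u)\,\omega^ux^{|u|-M-1}=\omega^a\eta_\omega\sum_{m=1}^{h}\theta_\omega^{h-m}x^{m-1}\sum_{n=0}^{\infty}U_\omega(n)x^n.
\]
We compare the coefficients of $x^{h'-1}$ and use \eqref{orth} again to get \eqref{W}.
\end{proof}

Define a matrix $K$, a column $V_b$ and a row $\Phi_a$, all indexed by $\mathcal{F}$, by
\[
K(u,u')=\sum_vR(u,v)\Phi(v,u'),\qquad V_b(u)=\mathbf{1}_{\{u=b\}}+\sum_vR(u,v)W(v,b)
\]
and $\Phi_a(u)=\Phi(a,u)$. The sums are finite. Let
\begin{equation}\label{dets}
\Delta=\det(I-\delta K),\qquad
\Delta_{a,b}=\det\begin{pmatrix}I-\delta K&-\delta V_b\\ \Phi_a&W(a,b)\end{pmatrix}.
\end{equation}
Through \eqref{Phi} and \eqref{W}, these are explicit polynomials in the $\zeta_\tau$, $\tau\in\mathcal{T}_0$, with constant coefficients. We use the same symbols when each $\zeta_\tau$, including $\zeta_0=\delta$, is replaced by an indeterminate $X_\tau$. The polynomial $\Delta$ has constant term $1$.

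One more piece of notation is needed. Consider a ratio of polynomials
\[
F=\frac{\sum_{\kappa}d'_\kappa X^\kappa}{1-\sum_{\iota\neq0}d_\iota X^\iota},
\]
where $\kappa$ and $\iota$ are multi-indices on $\mathcal{T}_0$. Its Taylor coefficients are
\[
A(\mathbf{h})=\sum d'_\kappa\Big(\sum_\iota m_\iota\Big)!\prod_\iota\frac{d_\iota^{m_\iota}}{m_\iota!},
\]
the sum being over $\kappa$ and integers $m_\iota\geq0$ with $\kappa+\sum_\iota m_\iota\iota=\mathbf{h}$. We put
\begin{equation}\label{bracket}
\langle F\rangle_n=\sum_{\substack{0\leq h_\tau\leq n_\tau,\ \tau\in\mathcal{T}_0\\ \sum_\tau n_\tau=n}}A(\mathbf{h})\prod_{\tau\in\mathcal{T}_0}Z_\tau(h_\tau,n_\tau).
\end{equation}
This is a finite sum, and the number of its summation indices does not depend on $n$.

\begin{theorem}\label{main}
For all states $a$ and $b$, we have
\begin{equation}\label{ratio}
\tilde p_{a,b}(z)=\frac{\Delta_{a,b}}{\Delta},\qquad z>0.
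\end{equation}
The transient {\it state-phase} probabilities are
\begin{equation}\label{series}
p_{a,b}(t)=e^{-\Lambda t}\sum_{n=0}^{\infty}C_{a,b}(n)\frac{t^n}{n!},\qquad
C_{a,b}(n)=\Big\langle\frac{\Delta_{a,b}}{\Delta}\Big\rangle_{n+1},\qquad t\geq0.
\end{equation}
Moreover, $C_{a,b}(n)\geq0$ and $\sum_bC_{a,b}(n)=\Lambda^n$.
\end{theorem}
\begin{proof}
Let $\mathbf{p}$ be the column $(\tilde p_{u,b}(z))_{u\in\mathcal{F}}$. By the strong Markov property at $T$, every state $v$ satisfies
\begin{equation}\label{markov}
\tilde p_{v,b}(z)=W(v,b)+\Phi_v\mathbf{p}.
\end{equation}
From \eqref{unif}, we have
\begin{equation}\label{back}
\tilde p_{u,b}(z)=\delta\Big(\mathbf{1}_{\{u=b\}}+\sum_vR(u,v)\tilde p_{v,b}(z)\Big).
\end{equation}
Substituting \eqref{markov} in \eqref{back} for $u\in\mathcal{F}$ gives $\mathbf{p}=\delta V_b+\delta K\mathbf{p}$. The matrix $\delta K$ is non-negative, and its row sums are at most $\delta\Lambda<1$. So $I-\delta K$ is invertible, and \eqref{markov} becomes
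\[
\tilde p_{a,b}(z)=W(a,b)+\delta\,\Phi_a(I-\delta K)^{-1}V_b.
\]
By Schur's formula for a block determinant, this is \eqref{ratio}.

Each $\zeta_\tau$ is analytic at $\delta=0$ and vanishes there. For small $\delta$, we may therefore substitute $X_\tau=\zeta_\tau$ in the Taylor series of $\Delta_{a,b}/\Delta$ and collect powers of $\delta$. By \eqref{Z} and \eqref{bracket}, the coefficient of $\delta^{n+1}$ is $C_{a,b}(n)$. A comparison with \eqref{unif} shows that $C_{a,b}(n)=R^n(a,b)$. The remaining claims follow.
\end{proof}

\begin{remark}
For $c=1$, we have $\mathcal{T}=\{\nu^k\}$, and $\mathcal{F}$ has two elements. With $\theta=\nu\zeta_{\nu^k}$,
\[
K=\begin{pmatrix}\nu&\sum_j\lambda_j\theta^{jk-1}\\ \nu&\sum_j\lambda_j\theta^{jk}\end{pmatrix}.
\]
Then \eqref{ratio} gives $\tilde p_{0,0}(z)=\theta/(\nu(1-\theta))$, which is the transform inverted by Pote and Kataria (2025a).
\end{remark}

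\subsection{Number of roots}
Theorem \ref{main} uses $r$ roots in place of the single root $\theta$. We now examine whether they are all needed.

Let $N=kl+1$ and $w=z+\Lambda=1/\delta$. We regard $z$, $\zeta_\tau$ and $\tilde p_{a,b}$ as elements of the field $\mathbb{C}((\delta))$ of formal Laurent series. For $\tau\in\mathcal{T}$, the series $\zeta_\tau$ is a root of
\[
P_\tau(X)=\sum_{j=1}^{l}\lambda_j\tau^jX^{jk+1}-wX+1,
\]
which has degree $N$. As a polynomial in $w$, it is linear with coprime coefficients. So it is irreducible over $\mathbb{C}(z)$, by Gauss's lemma.

\begin{lemma}\label{dich}
Let $\tau\in\mathcal{T}$, and let $\mathbb{F}$ be a field with $\mathbb{C}(z)\subseteq\mathbb{F}\subseteq\mathbb{C}((\delta))$. Then either $\zeta_\tau\in\mathbb{F}$ or $P_\tau$ is irreducible over $\mathbb{F}$.
\end{lemma}
\begin{proof}
Choose $\omega$ with $\sigma_\omega^k=\tau$. Then
\begin{equation}\label{DP}
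D_\omega(\sigma_\omega X)=-\sigma_\omega P_\tau(X).
\end{equation}
Every $\beta_{\omega,m}$ is divisible by $\delta$ in $\mathbb{C}[[\delta]]$, and $\beta_{\omega,kl}=\lambda_l\zeta_\tau$ is not divisible by $\delta^2$. By Eisenstein's criterion, $x^{kl}-\sum_m\beta_{\omega,m}x^{kl-m}$ is irreducible over $\mathbb{C}((\delta))$. Hence so is its reciprocal polynomial, which is the last factor in \eqref{factor}. Thus $P_\tau(X)/(X-\zeta_\tau)$ is irreducible over $\mathbb{C}((\delta))$.

The minimal polynomial of $\zeta_\tau$ over $\mathbb{F}$ divides $P_\tau$, and it is divisible by $X-\zeta_\tau$ over $\mathbb{C}((\delta))$. So its degree is $1$ or $N$.
\end{proof}

\begin{theorem}\label{degree}
Fix any initial state $a$, and let $\mathbb{K}=\mathbb{C}(z,\ \tilde p_{a,u}:u\in\mathcal{I})$.
\begin{enumerate}
\item[(i)] We have $\mathbb{K}=\mathbb{C}(z,\ \zeta_\tau:\tau\in\mathcal{T})$. In particular, $\mathbb{K}$ does not depend on $a$, and it contains the transforms of all the {\it state-phase} probabilities.
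\item[(ii)] The degree of $\mathbb{K}$ over $\mathbb{C}(z)$ is $(kl+1)^{r'}$ for an integer $r'$ with $r/l\leq r'\leq r$. In particular, $r'=r$ if $l=1$.
\item[(iii)] Fix the service rates and the ratios $\lambda_j/\lambda$. Then $r'=r$ for all but finitely many $\lambda>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) One inclusion follows from \eqref{ratio}. For the other, let $\tau=\sigma_\omega^k\in\mathcal{T}$. The Laplace transform of \eqref{gfeq} is
\begin{equation}\label{kernel}
D_\omega(x)\tilde G_\omega(x,z)=\omega^ax^{|a|+1}+\sum_{u\in\mathcal{I}}\tilde p_{a,u}(z)\,\omega^ux^{|u|}\sum_{i:\,s_i(u)=0}\nu_i(x-\omega_i^{-1}).
\end{equation}
The right side is a polynomial $\Pi(x)\in\mathbb{K}[x]$. By Lemma \ref{roots}, $\Pi(\theta_\omega)=0$ for all $z>0$, and hence also in $\mathbb{C}((\delta))$.

Suppose that $\zeta_\tau\notin\mathbb{K}$. By Lemma \ref{dich} and \eqref{DP}, $D_\omega$ is irreducible over $\mathbb{K}$. So it divides $\Pi$, and \eqref{kernel} shows that the power series $\tilde G_\omega$ is a polynomial in $x$. However, a gain of $nkl$ phases takes at least $n$ events. It takes exactly $n$ only if each of them is the arrival of $l$ customers. By \eqref{unif}, the coefficient of $x^{|a|+nkl}$ in $\tilde G_\omega$ is therefore
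\[
\omega^a\lambda_l^n\delta^{n+1}+O(\delta^{n+2}).
\]
This is non-zero for every $n$, which is a contradiction.

(ii) Adjoin the $\zeta_\tau$ one at a time. By Lemma \ref{dich}, each step has degree $1$ or $N$. So the total degree is $N^{r'}$ with $r'\leq r$.

Let $\psi(y)=\sum_j\lambda_jy^j/\lambda$. The equation $P_\tau(X)=0$ is equivalent to $f_\tau(X)=w$, where
\[
f_\tau(X)=\frac1X+\lambda\psi(\tau X^k),\qquad X\in\mathbb{C}\setminus\{0\}.
\]
The critical points of $f_\tau$ are the $N$ solutions $\xi$, counted with multiplicity, of
\begin{equation}\label{crit}
k\tau\xi^{k+1}\psi'(\tau\xi^k)=1/\lambda.
\end{equation}

We shall use the following observation.
\begin{quote}
$(*)$ Let $J\subset\mathcal{T}$. If some critical value $w_0$ of $f_\tau$ is not a critical value of any $f_{\tau'}$ with $\tau'\in J$, then $\zeta_\tau\notin\mathbb{C}(z,\ \zeta_{\tau'}:\tau'\in J)$.
\end{quote}
To see this, regard the roots of all the polynomials as analytic germs at a large real value of $w$. Let $\mathbb{L}$ be the field generated over $\mathbb{C}(z)$ by all the roots of the $P_{\tau'}$, $\tau'\in J$. It is normal over $\mathbb{C}(z)$. So, if it contained $\zeta_\tau$, it would contain every root of $P_\tau$. Now continue the germs to a point near $w_0$, once around a small circle about $w_0$, and back along the same path. This fixes every element of $\mathbb{L}$. It moves some root of $P_\tau$, because $f_\tau$ is branched over $w_0$. This proves $(*)$.

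Let $\xi$ solve \eqref{crit}, and put $y=\tau\xi^k$. Then $1/\xi=\lambda ky\psi'(y)$, and so
\begin{equation}\label{critval}
f_\tau(\xi)=\lambda\big(\psi(y)+ky\psi'(y)\big),\qquad \tau=y\big(\lambda ky\psi'(y)\big)^k.
\end{equation}
The first expression is a polynomial of degree $l$ in $y$, and the second shows that $y$ determines $\tau$. Thus a given number is a critical value of $f_\tau$ for at most $l$ values of $\tau$.

Choose $\tau_1\in\mathcal{T}$ and a critical value of $f_{\tau_1}$. Discard every $\tau$ for which this number is a critical value. Choose $\tau_2$ from what is left, and continue until $\mathcal{T}$ is exhausted. This gives $\tau_1,\dots,\tau_m$ with $m\geq r/l$. Adjoin $\zeta_{\tau_m},\dots,\zeta_{\tau_1}$ in this order. By $(*)$ and Lemma \ref{dich}, every step has degree $N$. Hence $r'\geq r/l$.

(iii) By $(*)$, it suffices to show that, apart from finitely many $\lambda$, each $f_\tau$ has a critical value that it shares with no other $f_{\tau'}$.

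First, let $\lambda\to\infty$. From \eqref{crit} and \eqref{critval},
\begin{equation}\label{limit}
\frac{f_\tau(\xi)^{k+1}}{\lambda}=k\tau\psi'(y)\Big(1+\frac{\psi(y)}{ky\psi'(y)}\Big)^{k+1}.
\end{equation}
The solutions of \eqref{crit} tend to the zeros of $X^{k+1}\psi'(\tau X^k)$, and $\psi'(0)>0$. So $k+1$ of them tend to $0$. For these, \eqref{limit} tends to $k\tau\psi'(0)(1+1/k)^{k+1}$, which is non-zero and determines $\tau$. For the others, $y$ tends to a zero $y_0\neq0$ of $\psi'$. Then \eqref{limit} tends to $\infty$ if $\psi(y_0)\neq0$, and to $0$ if $\psi(y_0)=0$. Hence each $f_\tau$ has an unshared critical value when $\lambda$ is large.

Next, let $S_\tau(w)=\prod_\xi(w-f_\tau(\xi))$, the product being over the $N$ solutions of \eqref{crit}. By \eqref{critval} and the theorem on symmetric polynomials, its coefficients lie in $\mathbb{C}[\lambda,1/\lambda]$. All critical values of $f_\tau$ are shared exactly when $S_\tau$ divides $\prod_{\tau'\neq\tau}S_{\tau'}^N$. As $S_\tau$ is monic, the remainder in this division also has coefficients in $\mathbb{C}[\lambda,1/\lambda]$. The remainder is non-zero for large $\lambda$, so it vanishes for only finitely many $\lambda$.
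\end{proof}

\begin{remark}\label{optimal}
Suppose that the transforms $\tilde p_{a,u}$, $u\in\mathcal{I}$, are rational in $z$ and in $m$ algebraic functions, each of degree at most $kl+1$. Then $m\geq r'$. So, whenever $r'=r$, no formula of this kind uses fewer roots than \eqref{ratio}. We do not know whether exceptional values of $\lambda$ actually occur in (iii).
\end{remark}

For equal speeds, many of the numbers $\sigma_\omega$ coincide. The size of $r$ is then governed by Euler's function $\varphi$.

\begin{proposition}\label{count}
Let $\nu_1=\dots=\nu_c$ and $k\geq2$. There is a constant $\gamma_k$, depending only on $k$, such that
\[
\Big\lfloor\frac1k\binom{c+\varphi(k)}{\varphi(k)}\Big\rfloor\leq r\leq\gamma_kc^{\varphi(k)}.
\]
The lower bound is an equality if $k$ is prime.
\end{proposition}
\begin{proof}
Let $\Sigma$ be the set of all sums of $c$ roots of $X^k=1$, repetitions being allowed. Multiplication by these roots splits $\Sigma\setminus\{0\}$ into orbits of size $k$. Two elements have the same $k$th power exactly when they lie in one orbit. So $r=\lfloor|\Sigma|/k\rfloor$.

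Let $\epsilon=\exp(2\pi\sqrt{-1}/k)$. The additive group $\mathbb{Z}[\epsilon]$ is free of rank $\varphi(k)$. In a fixed basis, the elements of $\Sigma$ have integer coordinates of size $O(c)$. This gives the upper bound.

Consider the sums $\sum_{j=0}^{\varphi(k)}n_j\epsilon^j$ with integers $n_j\geq0$ and $\sum_jn_j=c$. If two of them are equal, their difference gives an integer polynomial of degree at most $\varphi(k)$. It vanishes at $1$ and at the $\varphi(k)$ conjugates of $\epsilon$, so it is zero. Hence these $\binom{c+\varphi(k)}{\varphi(k)}$ sums are distinct. For prime $k$, they exhaust $\Sigma$.
\end{proof}

\begin{remark}
For $k=6$, the set $\Sigma$ lies in a hexagon that contains $3c^2+3c+1$ points of the triangular lattice. So $r\leq c(c+1)/2$. Ten equal servers thus need at most $55$ roots, although they have $3003$ unordered configurations of phases when all are busy.
\end{remark}

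\begin{remark}
Let $c,k\geq2$. If $\epsilon^k=1$ and $\epsilon\neq1$, then $\nu-\nu_i+\nu_i\epsilon$ is one of the $\sigma_\omega$, and its modulus is less than $\nu$. For $r=1$, all these numbers must vanish. This forces $k=c=2$ and $\nu_1=\nu_2$, and in that case indeed $r=1$.

To solve this case, take $\nu_1=\nu_2=1$, and put $y=z+\lambda$, $\xi=1/(2\zeta_4)$ and $g=y+2-2\xi$. By \eqref{Phi} and symmetry, $\tilde p_{a,0}=\xi^{2-|a|}v$ for $|a|\geq3$, where $v$ does not depend on $a$. Let $x_0,x_1,x_2,x_{11}$ be the other values of $\tilde p_{a,0}$, labelled by the phases in service. Then \eqref{back} reads
\begin{gather*}
2v=x_2+x_{11},\qquad (y+1)x_2=x_1+gv,\qquad (y+2)x_{11}=2x_1+gv,\\
(y+1)x_1=x_0+g\xi v,\qquad yx_0=1+\lambda_1(x_2-v)+g\xi^2v.
\end{gather*}
Elimination gives, for every $l$,
\[
\tilde p_{0,0}(z)=\frac{(3y+4)(y+2\xi)\xi-(y+1)(y+2)-2(y+1)^2\xi}{(\xi-1)\big((3y+4)(y+2\xi)\xi+y(y+1)(y+2)+2\lambda_1\big)}.
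\]
\end{remark}

\subsection{Queue length process}
We measure the queue length in phases, that is, $\mathcal{L}(t)=|\mathcal{Q}(t)|$. Let $\mathcal{M}_a(t)=\mathbb{E}_a\mathcal{L}(t)$, and let $\nu(u)=\sum_{i:\,s_i(u)=0}\nu_i$ be the unused service rate in state $u$. The jumps of $\mathcal{L}$ are bounded, and its drift in state $u$ is $k\sum_jj\lambda_j-\nu+\nu(u)$. So,
\begin{equation}\label{mean}
\mathcal{M}_a(t)=|a|+\Big(k\sum_{j=1}^{l}j\lambda_j-\nu\Big)t+\sum_{u\in\mathcal{I}}\nu(u)\sum_{n=0}^{\infty}C_{a,u}(n)\int_0^t\frac{y^n}{n!}e^{-\Lambda y}\,\dd y,
\end{equation}
where we have integrated the non-negative series \eqref{series} term by term.

\subsection{Busy period}
Let $B$ be the time needed to empty the system from a state $a\neq0$. It is a busy period when $a$ is the state created by a group that finds the system empty. We allow $B=\infty$.

As $W(\cdot,0)=0$, the last column in \eqref{dets} shows that $\Delta_{a,0}$ and $\Delta_{0,0}$ are divisible by $X_0$. Also, $\Delta_{0,0}/X_0$ is a principal minor of $I-X_0K$, so it has constant term $1$. After cancelling $X_0$, we may therefore define $C_a^*(n)=\langle\Delta_{a,0}/\Delta_{0,0}\rangle_n$.

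\begin{theorem}\label{busy}
For $a\neq0$ and $t\geq0$, we have
\[
\mathrm{Pr}_a(B\leq t)=\sum_{n=1}^{\infty}C_a^*(n)\int_0^t\frac{y^{n-1}}{(n-1)!}e^{-\Lambda y}\,\dd y,
\]
and all the terms are non-negative.
\end{theorem}
\begin{proof}
By the strong Markov property and \eqref{ratio},
\[
\mathbb{E}_ae^{-zB}=\frac{\tilde p_{a,0}(z)}{\tilde p_{0,0}(z)}=\frac{\Delta_{a,0}}{\Delta_{0,0}}.
\]
The events, including the dummy ones, occur at the points of a Poisson process of rate $\Lambda$, which is independent of the sequence of states. Let $\pi_n$ be the probability that the system first becomes empty at the $n$th event. Then $\mathbb{E}_ae^{-zB}=\sum_{n\geq1}\pi_n(\Lambda\delta)^n$. Comparing coefficients as in Theorem \ref{main} gives $\Lambda^n\pi_n=C_a^*(n)$. The result follows, since the time of the $n$th event has density $\Lambda^ny^{n-1}e^{-\Lambda y}/(n-1)!$.
\end{proof}

\begin{remark}
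For $c=1$, the transform is $\theta^{|a|}$, so $C_a^*(n)=\nu^{|a|}Z_{\nu^k}(|a|,n)$ for $n\geq|a|$. This recovers Theorem 2.3 of Pote and Kataria (2025a).
\end{remark}

\section{Time-changed multi-server Erlang queue with multiple arrivals}\label{sec3}
Let $0<\alpha<1$, and let $\{Y_\alpha(t)\}_{t\geq0}$ be the inverse of a subordinator with Laplace exponent $z^\alpha$. We assume that it is independent of the queue, and we put $Y_1(t)=t$. Its paths are continuous and non-decreasing, and $Y_\alpha(t)$ has the law of $t^\alpha Y_\alpha(1)$. For measurable $g\geq0$, we have (see Meerschaert and Straka (2013))
\begin{equation}\label{sub}
\int_0^\infty e^{-zt}\,\mathbb{E}g(Y_\alpha(t))\,\dd t=z^{\alpha-1}\tilde g(z^\alpha),\qquad z>0.
\end{equation}
In particular, $\mathbb{E}Y_\alpha(t)^n=n!\,t^{\alpha n}/\Gamma(\alpha n+1)$.

For $\beta,\gamma>0$, consider the three-parameter Mittag-Leffler function
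\[
E_{\alpha,\beta}^{\gamma}(x)=\sum_{m=0}^{\infty}\frac{\Gamma(\gamma+m)\,x^m}{m!\,\Gamma(\gamma)\Gamma(\alpha m+\beta)}.
\]
For $z^\alpha>\Lambda$, it satisfies (see Kilbas {\it et al.} (2006), Eq. (1.9.13))
\begin{equation}\label{ml}
\int_0^\infty e^{-zt}t^{\beta-1}E_{\alpha,\beta}^{\gamma}(-\Lambda t^\alpha)\,\dd t=\frac{z^{\alpha\gamma-\beta}}{(z^\alpha+\Lambda)^\gamma}.
\end{equation}

The time-changed queue is $\mathcal{Q}^\alpha(t)=\mathcal{Q}(Y_\alpha(t))$. We write $p_{a,b}^\alpha(t)=\mathrm{Pr}_a(\mathcal{Q}^\alpha(t)=b)$.

\begin{theorem}\label{tcmain}
Let $0<\alpha\leq1$. For all states $a$, $b$ and $t\geq0$, we have
\begin{equation}\label{tcseries}
p_{a,b}^\alpha(t)=\sum_{n=0}^{\infty}C_{a,b}(n)\,t^{\alpha n}E_{\alpha,\alpha n+1}^{n+1}(-\Lambda t^\alpha),
\end{equation}
where $C_{a,b}(n)$ is given in \eqref{series}. All the terms are non-negative. If only the first $m$ terms are kept, then the sum of the errors over all states $b$ is at most $(\Lambda t^\alpha)^m/\Gamma(\alpha m+1)$.
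\end{theorem}
\begin{proof}
Let $g_n(y)=y^ne^{-\Lambda y}/n!$. By independence, Theorem \ref{main} and Tonelli's theorem,
\begin{equation}\label{clock}
p_{a,b}^\alpha(t)=\sum_{n=0}^{\infty}C_{a,b}(n)\,\mathbb{E}g_n(Y_\alpha(t)).
\end{equation}
The function $t\mapsto\mathbb{E}g_n(Y_\alpha(t))$ is continuous. By \eqref{sub}, its Laplace transform is $z^{\alpha-1}/(z^\alpha+\Lambda)^{n+1}$. By \eqref{ml}, it equals $t^{\alpha n}E_{\alpha,\alpha n+1}^{n+1}(-\Lambda t^\alpha)$. This proves \eqref{tcseries}.

As $\sum_bC_{a,b}(n)=\Lambda^n$, the total error is $\mathbb{E}\sum_{n\geq m}\Lambda^ng_n(Y_\alpha(t))$. The inequality $n!\geq m!(n-m)!$ gives $\sum_{n\geq m}\Lambda^ng_n(y)\leq(\Lambda y)^m/m!$. The bound now follows from the moments of $Y_\alpha(t)$.
\end{proof}

\begin{remark}
For $c=1$ and $a=0$, we recover Theorems 3.2 and 3.3 of Pote and Kataria (2025a), after collecting equal Mittag-Leffler terms and making the correction in Remark \ref{corr}. If also $l=1$, we recover Theorems 5.1 and 5.5 of Ascione {\it et al.} (2020). By \eqref{sub}, $z^{1-\alpha}\tilde p_{a,b}^\alpha(z)=\tilde p_{a,b}(z^\alpha)$. So Theorem \ref{degree} and Remark \ref{optimal} apply to these functions in the variable $z^\alpha$.
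\end{remark}

\begin{remark}
The derivation of \eqref{clock} uses only that the clock is finite, non-negative and independent of the queue. So the same coefficients $C_{a,b}(n)$ solve the multi-server problem for the clocks of Pote and Kataria (2025b) and of Dhillon and Kataria (2025). Only the weights $\mathbb{E}g_n$ change.
\end{remark}

\subsection{Time-changed queue length process and busy period}
Let $\mathcal{M}_a^\alpha(t)=\mathbb{E}_a|\mathcal{Q}^\alpha(t)|$, and let $B^\alpha$ be the first time at which the time-changed queue is empty.

\begin{theorem}
Let $0<\alpha\leq1$ and $t\geq0$. For every state $a$,
\begin{align*}
\mathcal{M}_a^\alpha(t)&=|a|+\Big(k\sum_{j=1}^{l}j\lambda_j-\nu\Big)\frac{t^\alpha}{\Gamma(\alpha+1)}\\
&\quad+\sum_{u\in\mathcal{I}}\nu(u)\sum_{n=1}^{\infty}C_{a,u}(n-1)\,t^{\alpha n}E_{\alpha,\alpha n+1}^{n}(-\Lambda t^\alpha).
\end{align*}
For $a\neq0$,
\[
\mathrm{Pr}_a(B^\alpha\leq t)=\sum_{n=1}^{\infty}C_a^*(n)\,t^{\alpha n}E_{\alpha,\alpha n+1}^{n}(-\Lambda t^\alpha).
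\]
\end{theorem}
\begin{proof}
For $n\geq1$, we have
\[
\mathbb{E}\int_0^{Y_\alpha(t)}g_{n-1}(y)\,\dd y=t^{\alpha n}E_{\alpha,\alpha n+1}^{n}(-\Lambda t^\alpha).
\]
Indeed, both sides are continuous, and both have the transform $z^{-1}(z^\alpha+\Lambda)^{-n}$ by \eqref{sub} and \eqref{ml}. By independence, $\mathcal{M}_a^\alpha(t)=\mathbb{E}\mathcal{M}_a(Y_\alpha(t))$. Since $Y_\alpha$ is continuous, non-decreasing and starts from $0$, we also have $\{B^\alpha\leq t\}=\{B\leq Y_\alpha(t)\}$. The two formulas now follow from \eqref{mean} and Theorem \ref{busy}, by Tonelli's theorem.
\end{proof}

\end{document}
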